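\documentclass{article}
\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\TT}{\mathbb T}
\newcommand{\UU}{\mathcal U}
\newcommand{\HH}{\mathrm H}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\td}{\,\mathrm d}
\newcommand{\Herm}{\mathbf S^n(\C)}
\newcommand{\PSD}{\mathbf S^n_+(\C)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\AUC}{AUC}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

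\title{Quadratic storage functions of passive linear time-varying systems:\\ a proof by the trace}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Storage functions describe the energy held by a passive system.
For finite-dimensional linear time-varying systems, under local integrability assumptions on the coefficients and with locally bounded feedthrough, Morandin and Hinsen proved that passivity is equivalent to the available storage being a positive semidefinite quadratic form in the state.
We give a simpler proof of this theorem under the same assumptions.
If the input is chosen as a linear function of the initial state, then the extracted energy is given by a Hermitian matrix.
We show that every sequence of such matrices that maximizes the trace converges, and that its limit represents the available storage.
The argument rests on the fact that the trace can be computed in any orthonormal basis.
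It needs no parallelogram law, Jordan--von Neumann theorem, Riccati equation, or Schur complement.
The minimality of the available storage and its absolute upper semicontinuity in time are also proved directly.
\end{abstract}

\section{Introduction}

A system is passive if its states can be assigned a nonnegative energy that never grows by more than what is supplied from outside.
Willems \cite{Wil72} showed that there is a smallest such storage function, the available storage, which is the supremum of the energy that can be extracted from a given state. See \cite{HilM80} for time-varying systems.
For a linear system one expects this function to be quadratic in the state.
This is not obvious, because the supply rate is indefinite, the optimal control problem may be singular, and an optimal input need not exist.

For time-invariant systems, a proof without controllability assumptions is given in \cite[Theorem 10]{Hug17}.
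For linear time-varying (LTV) systems with nonsmooth coefficients, the statement is the main theorem of Morandin and Hinsen \cite[Theorem 4.2 and Corollary 4.3]{MorH24}.
It is applied in \cite{CheGHMM24} to compare passivity with other dissipativity concepts.

The proof in \cite{MorH24} follows the simplest earlier method known to us, which is classical in linear-quadratic control \cite{Mol75,Mol77} and remains in use, see e.g.~\cite[Section 3.1]{ZhaYM26}.
One verifies that the optimal value is homogeneous and obeys the parallelogram law.
One must then solve this functional equation, by the argument of Jordan and von Neumann \cite{JorN35}. That last step is taken as known in \cite{MorH24}.

In this paper we construct the matrix of the available storage directly, and no functional equation arises.
Each linear choice of input gives a quadratic form that lies below the available storage.
The gap between the two, summed over an orthonormal basis, does not depend on the basis, and it can be made as small as we like.
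The gap is then small at every unit vector.

Several ingredients are borrowed.
The trace of a cost matrix is a familiar optimization criterion in control \cite{LevA70}, and the relations between pointwise, Loewner, and trace optimality are studied for operator least squares problems in \cite{ConGM16,ConMM19}, by means of Schur complements.
Functions with the same sum over all orthonormal bases are Gleason's frame functions \cite{Gle57}, although his theorem is not used here.
Our contribution is to use the trace to prove that the optimal value is quadratic in the first place. We are not aware of an earlier proof of this kind.
The other implications in the main theorem are the standard ones from \cite{Wil72,HilM80}, and we include their proofs.

The paper is organized as follows.
Section~\ref{sec:prelim} recalls the solution formula for linear differential equations, which is the only result we quote without proof, and the relevant regularity class.
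Section~\ref{sec:reg} obtains the time regularity of quadratic storage functions from a single estimate.
Section~\ref{sec:avst} contains the main theorem, whose proof does not depend on Section~\ref{sec:reg}.
The null space decomposition and the kernel condition of \cite{MorH24} are separate results and are not treated here.

\subsection{Notation}

We write $M^\HH$ for the conjugate transpose, $\tr M$ for the trace, $e_1,\ldots,e_n$ for the standard basis of $\C^n$, and $\norm{\cdot}_2$ for the Euclidean and spectral norms.
The Hermitian $n\times n$ matrices form the space $\Herm$, in which $\PSD$ is the positive semidefinite cone and $\leq$ is the Loewner order.
For $M\in\Herm$ we have $\norm{M}_2=\max_{\norm{w}_2=1}\abs{w^\HH Mw}$.
The symbols $L^p_\loc$ and $W^{1,1}_\loc$ stand for the local Lebesgue spaces and the locally absolutely continuous functions.

\subsection{Setting}

Our assumptions and definitions are those of \cite{MorH24}.
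Throughout, $\TT\subseteq\R$ is an open interval, bounded or not, and the system is
\begin{equation}\label{eq:sys}
\begin{split}
  \dot x(t)&=A(t)x(t)+B(t)u(t),\\
  y(t)&=C(t)x(t)+D(t)u(t),
\end{split}
\end{equation}
with $A\in L^1_\loc(\TT,\C^{n,n})$, $B\in L^2_\loc(\TT,\C^{n,m})$, $C\in L^2_\loc(\TT,\C^{m,n})$, and $D\in L^\infty_\loc(\TT,\C^{m,m})$.
A \emph{solution} is a triple $(x,u,y)$, with $x\in W^{1,1}_\loc(\TT,\C^n)$ and $u,y\in L^2_\loc(\TT,\C^m)$, for which \eqref{eq:sys} holds almost everywhere.

\begin{definition}
A \emph{storage function} for \eqref{eq:sys} is a map $V:\TT\times\C^n\to[0,\infty)$ with $V(\cdot,0)=0$ such that
\begin{equation}\label{eq:diss}
  V\bigl(t_1,x(t_1)\bigr)-V\bigl(t_0,x(t_0)\bigr)\leq\int_{t_0}^{t_1}\re(y^\HH u)\td t
\end{equation}
for every solution $(x,u,y)$ and all $t_0\leq t_1$ in $\TT$.
If such a map exists, the system is \emph{passive}.
\end{definition}

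\noindent For $Q:\TT\to\PSD$ we set $V_Q(t,x)\coloneqq\frac12x^\HH Q(t)x$. Storage functions of this form are called \emph{quadratic}.

\section{Preliminaries}\label{sec:prelim}

\subsection{The fundamental solution matrix}\label{sec:fund}

We use the following textbook facts, see e.g.~\cite[Appendix C]{Son98}.
For each $t_0\in\TT$, the problem $\dot X=AX$, $X(t_0)=I_n$ has a unique solution $X\in W^{1,1}_\loc(\TT,\C^{n,n})$.
It is pointwise invertible, and $Z\coloneqq X^{-1}$ also belongs to $W^{1,1}_\loc(\TT,\C^{n,n})$.
Each $x_0\in\C^n$ and $u\in L^2_\loc(\TT,\C^m)$ determine a unique solution of \eqref{eq:sys} with $x(t_0)=x_0$, namely
\[
  x(t)=X(t)\Bigl(x_0+\int_{t_0}^tZ(s)B(s)u(s)\td s\Bigr),\qquad y=Cx+Du.
\]
Thus $(x,y)$ is \emph{linear} in $(x_0,u)$.
The system is also \emph{causal}: on $[t_0,t_1]$, the pair $(x,y)$ depends only on $x_0$ and on the restriction of $u$ to $[t_0,t_1]$.

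\subsection{Absolute upper semicontinuity}

The regularity class in \cite[Definition 2.5]{MorH24} is defined by any one of five equivalent conditions. We work with the third.

\begin{definition}
A function $Q:\TT\to\PSD$ is \emph{locally absolutely upper semicontinuous}, written $Q\in\AUC_\loc(\TT,\PSD)$, if for every $[t_0,t_1]\subseteq\TT$ there is $G\in L^1([t_0,t_1],\Herm)$ with
\[
  Q(s)-Q(r)\leq\int_r^sG(t)\td t\qquad\text{whenever }t_0\leq r\leq s\leq t_1.
\]
\end{definition}

\section{Regularity of quadratic storage functions}\label{sec:reg}

The following result is \cite[Theorem 3.2]{MorH24}.
As in that paper, we start from the monotonicity of $X^\HH QX$.
We then write down $G$ explicitly, which makes the theory of functions of bounded variation unnecessary.

\begin{theorem}\label{thm:reg}
If $Q:\TT\to\PSD$ and $V_Q$ is a storage function for \eqref{eq:sys}, then $Q\in\AUC_\loc(\TT,\PSD)$.
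\end{theorem}

\begin{proof}
Fix $[t_0,t_1]\subseteq\TT$, take $X$ and $Z$ as in Section~\ref{sec:fund}, and put $N\coloneqq X^\HH QX$.
Let $t_0\leq r\leq s\leq t_1$.
Applying \eqref{eq:diss} to the solutions with $u=0$ gives $0\leq N(s)\leq N(r)\leq N(t_0)=Q(t_0)$.
Since $Q=Z^\HH NZ$, it follows that
\begin{align*}
  Q(s)-Q(r)&\leq Z(s)^\HH N(r)Z(s)-Z(r)^\HH N(r)Z(r)\\
  &=\int_r^s\frac{\mathrm d}{\mathrm dt}\bigl(Z(t)^\HH N(r)Z(t)\bigr)\td t
  \leq\int_r^s2\norm{Q(t_0)}_2\norm{Z(t)}_2\norm{\dot Z(t)}_2\,I_n\td t.
\end{align*}
The last integrand is integrable on $[t_0,t_1]$ and independent of $r$ and $s$, so it serves as $G$.
\end{proof}

\section{The available storage}\label{sec:avst}

\begin{definition}[\cite{Wil72,HilM80}]
The \emph{available storage} $V_a:\TT\times\C^n\to[0,\infty]$ of \eqref{eq:sys} is
\[
  V_a(t_0,x_0)\coloneqq\sup_{t_1,u}\Bigl(-\int_{t_0}^{t_1}\re(y^\HH u)\td t\Bigr).
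\]
Here $t_1\in\TT$ with $t_1\geq t_0$, $u\in L^2_\loc(\TT,\C^m)$, and $y$ is the output for the input $u$ and the state $x(t_0)=x_0$.
\end{definition}

\noindent The choice $t_1=t_0$ shows that $V_a$ is indeed nonnegative.
It is convenient to remove the final time from the definition.
Let $\UU$ be the vector space of inputs in $L^2(\TT,\C^m)$ that vanish outside a compact subset of $\TT$. Then
\begin{equation}\label{eq:sup}
  V_a(t_0,x_0)=\sup_{u\in\UU}E(t_0,x_0,u),\qquad\text{where}\quad
  E(t_0,x_0,u)\coloneqq-\int_{t_0}^{\sup\TT}\re(y^\HH u)\td t.
\end{equation}
Indeed, by causality, stopping at $t_1$ extracts the same energy as setting the input to zero outside $[t_0,t_1]$.
Conversely, each $u\in\UU$ vanishes after some $t_1\in\TT$ with $t_1\geq t_0$.

We can now prove the main theorem, which is \cite[Theorem 4.2]{MorH24}.

\begin{theorem}\label{thm:main}
For the system \eqref{eq:sys}, the following are equivalent:
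\begin{enumerate}[label=\rm(\roman*)]
  \item The system is passive.
  \item There is $\beta:\TT\times\C^n\to\R$ with
  $\int_{t_0}^{t_1}\re(y^\HH u)\td t\geq\beta\bigl(t_0,x(t_0)\bigr)$
  for every solution $(x,u,y)$ and all $t_0\leq t_1$ in $\TT$.
  \item $V_a$ takes only finite values.
  \item $V_a=V_Q$ for some $Q:\TT\to\PSD$.
\end{enumerate}
\end{theorem}

\begin{proof}\leavevmode
\begin{description}
\item[\rm(i)$\Rightarrow$(ii)]
If $V$ is a storage function, then $\beta\coloneqq-V$ works, by \eqref{eq:diss} and $V\geq0$.

\item[\rm(ii)$\Rightarrow$(iii)]
By definition of $V_a$, we have $V_a\leq-\beta$.

\item[\rm(iii)$\Rightarrow$(iv)]
Fix $t_0\in\TT$ and omit it from the arguments of $V_a$ and $E$.
Let $U$ range over the $m\times n$ matrix functions with columns in $\UU$.
Given $U$, let the $j$-th column of $Y$ be the output for the initial state $e_j$ and the input $Ue_j$.
By linearity, the initial state $w\in\C^n$ and the input $Uw$ produce the output $Yw$. Hence
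\begin{equation}\label{eq:MU}
  E(w,Uw)=w^\HH M_Uw,\qquad\text{where}\quad
  M_U\coloneqq-\frac12\int_{t_0}^{\sup\TT}(Y^\HH U+U^\HH Y)\td t\in\Herm.
\end{equation}

Put $\tau\coloneqq\sup_U\tr M_U$, and let $w_1,\ldots,w_n$ be any orthonormal basis of $\C^n$.
The inputs $Uw_j$ can be prescribed independently: for any $u_1,\ldots,u_n\in\UU$, the choice $U=\sum_ju_jw_j^\HH$ gives $Uw_j=u_j$.
Computing the trace in this basis, we therefore get
\begin{equation}\label{eq:trace}
  \tau=\sup_U\sum_{j=1}^nE(w_j,Uw_j)=\sum_{j=1}^nV_a(w_j)<\infty.
\end{equation}
So $\tau-\tr M_U$ is the sum of the $n$ numbers $V_a(w_j)-w_j^\HH M_Uw_j$, which are nonnegative by \eqref{eq:sup} and \eqref{eq:MU}.
Every unit vector belongs to an orthonormal basis, and thus
\begin{equation}\label{eq:gap}
  0\leq V_a(w)-w^\HH M_Uw\leq\tau-\tr M_U\qquad\text{for all $U$ and all $w$ with }\norm{w}_2=1.
\end{equation}

Choose $U_1,U_2,\ldots$ with $\tau-\tr M_{U_k}\leq1/k$.
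By \eqref{eq:gap}, we have $\norm{M_{U_k}-M_{U_l}}_2\leq1/k$ for $l\geq k$.
Hence $M_{U_k}$ converges to some $M\in\Herm$, and \eqref{eq:gap} gives $V_a(w)=w^\HH Mw$ for all unit vectors $w$.

Finally, $E(\lambda w,\lambda u)=\lambda^2E(w,u)$ implies $V_a(\lambda w)=\lambda^2V_a(w)$ for all $\lambda>0$ and $w\in\C^n$.
This extends the formula to all $w\neq0$, and also to $w=0$, because $V_a(0)=4V_a(0)$ is finite.
We set $Q(t_0)\coloneqq2M$, which is positive semidefinite since $V_a\geq0$.

\item[\rm(iv)$\Rightarrow$(i)]
We show that $V_a$ is a storage function. By (iv), only \eqref{eq:diss} needs proof.
Take a solution $(x,u,y)$, times $t_0\leq t_1$ in $\TT$, and $v\in\UU$.
Let $\widetilde u\in\UU$ be equal to $0$ before $t_0$, to $u$ on $[t_0,t_1]$, and to $v$ after $t_1$. By causality,
\[
  V_a\bigl(t_0,x(t_0)\bigr)\geq E\bigl(t_0,x(t_0),\widetilde u\bigr)
  =-\int_{t_0}^{t_1}\re(y^\HH u)\td t+E\bigl(t_1,x(t_1),v\bigr).
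\]
Taking the supremum over $v$ gives \eqref{eq:diss}.\qedhere
\end{description}
\end{proof}

\noindent We also recover \cite[Corollaries 4.3 and 4.4]{MorH24}.

\begin{corollary}
If \eqref{eq:sys} is passive, then $V_a$ is a storage function, $V_a\leq V$ for every storage function $V$, and $V_a=V_Q$ with $Q\in\AUC_\loc(\TT,\PSD)$.
In particular, the system has a quadratic storage function.
\end{corollary}

\begin{proof}
The first two implications in the proof of Theorem~\ref{thm:main} give $V_a\leq V$.
The last two show that $V_a$ is a quadratic storage function, and Theorem~\ref{thm:reg} then gives the regularity of $Q$.
\end{proof}

\begin{remark}
Let us compare the step (iii)$\Rightarrow$(iv) with the two usual arguments.

The parallelogram proof uses the principle behind \eqref{eq:trace}, namely that a supremum over independent inputs splits into a sum.
There, however, the outcome is a functional equation.
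To reach a matrix by the method of \cite{JorN35}, one must polarize, prove that the resulting form is additive, deduce its homogeneity over the rationals, pass to real scalars by a continuity or boundedness argument, and then treat complex scalars.
Here the approximations $M_U$ are matrices from the start, and the estimate \eqref{eq:gap} replaces all of these steps.

Alternatively, one can view $V_a$ as a generalized Schur complement, in the spirit of \cite{AndT75}.
One then shows that $u\mapsto-E(t_0,0,u)$ is nonnegative, bounds the mixed term by it, factors out its kernel, completes the quotient, and applies the Riesz representation theorem.
The proof above needs none of this. It uses no topology on $\UU$ and never separates $E$ into its terms.
\end{remark}

\noindent The proof takes one limit of matrices. The following example shows that this limit cannot be replaced by the choice of a maximizer.

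\begin{example}
Let $\TT=\R$, $n=m=1$, $\dot x=u$, and $y=x+u$. If $u$ vanishes after $t_1\geq t_0$, then
\[
  E(t_0,x_0,u)=\tfrac12\abs{x_0}^2-\tfrac12\abs{x(t_1)}^2-\int_{t_0}^{t_1}\abs{u}^2\td t.
\]
For $x_0=1$ the last two terms cannot both vanish, so $M_U<\frac12$ for every $U$.
If $U_k$ equals $-1/k$ on $[t_0,t_0+k]$ and zero elsewhere, then $M_{U_k}=\frac12-\frac1k$.
Hence $\tau=\frac12$ is not attained, and $V_a(t_0,x_0)=\frac12\abs{x_0}^2$.
\end{example}

\section{Conclusion}

We have reproved, under the assumptions of \cite{MorH24}, that the available storage of a passive LTV system is its smallest storage function, is quadratic in the state, and is locally absolutely upper semicontinuous in time.
The quadratic structure follows from the trace identity \eqref{eq:trace} and the resulting estimate \eqref{eq:gap}.
In terms of control, this estimate says that inputs which are nearly optimal for the $n$ coordinate vectors can be superposed to give nearly optimal inputs for all unit initial states at once.

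\end{document}
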